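\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\wt}{wt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Order-optimal joint coding of multiple strings for reconstruction from prefix-suffix compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model of polymer-based storage, $h$ binary strings of length $n$ are read together, and only the multiset of compositions of their prefixes and suffixes is observed. We ask how much data such a pool can hold when its strings are encoded jointly. For large $n$ and all $h,t\le n$, we prove that the least redundancy of a code that tolerates arbitrary corruption of the compositions of $t$ lengths is, up to absolute constant factors,
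\[
h\log n+\frac{h^2(\log n)^{2/3}}{n^{1/3}}+\frac{h^{5/2}}{n^{1/2}}+t\Big(h+\log\frac{2n}{t}\Big).
\]
Hence the rate can tend to one exactly when $h=o(n)$ and $t=o(n)$, whereas earlier constructions have rate about $1/h$. With $\log n$ in place of $\log(2n/t)$, the bound is attained with polynomial-time encoding and decoding, given a table of polynomial size that is drawn at random once. For strings of a common weight we count the error-free readouts exactly. The least redundancy in that case is $h^2\log(n/h)+O(h^2)$ for $h\le n$.
\end{abstract}

\section{Introduction}

A synthetic polymer can store binary data in the order of two monomers of different masses. A tandem mass spectrometer reads it by breaking many copies and weighing the fragments. In the usual model, each mass reveals the composition of a fragment, that is, its numbers of zeros and ones. Reconstruction of a string from the compositions of all its substrings was introduced in \cite{acharya}, and error-correcting codes for that setting were given in \cite{pattabiraman,banerjee}.

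One break is easier to produce than two, so the authors of \cite{gabrys} proposed to use only prefixes and suffixes. They also proposed to read $h$ strings in one run, and built codebooks of rate approaching $1/h$ in which any $h$ distinct strings can be recovered from their pooled compositions. For a single string, the authors of \cite{ye} described all ambiguities and found a largest code. For $h$ strings of a common weight, Yang and Chen \cite{yang} characterized unique reconstruction and gave reconstruction algorithms. They closed with two questions. One concerns strings of unequal weights. The other asks for efficiently decodable codes of low redundancy when the compositions contain errors.

The work closest to ours is that of Chen \cite{chen}, which takes up the second question. It encodes $h$ strings jointly at rate $1/(h+1)$, and combines this scheme with good binary codes to correct a linear number of errors. At such rates a pool of $h$ polymers holds no more than about $n$ bits, as much as one polymer. It has remained unknown how much of the $nh$ synthesized bits can be used.

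In this paper, we determine the optimal redundancy in the model of \cite{chen} up to absolute constant factors, for large $n$, every number $h\le n$ of strings and every number $t\le n$ of errors (Theorem~\ref{thm:main}). Without errors, it has order
\[
\begin{array}{ll}
h\log n & \text{for } h\le (n\log n)^{1/3},\\[2pt]
h^2n^{-1/3}(\log n)^{2/3} & \text{for } (n\log n)^{1/3}\le h\le n^{1/3}(\log n)^{4/3},\\[2pt]
h^{5/2}n^{-1/2} & \text{for } n^{1/3}(\log n)^{4/3}\le h\le n.
\end{array}
\]
Errors add a term of order $t(h+\log(2n/t))$. Thus any sublinear number of strings can be read together at rate $1-o(1)$, and a linear number cannot. With $\log n$ in place of $\log(2n/t)$, our codes have polynomial-time encoders and decoders that use a fixed random table (Theorem~\ref{thm:efficient}). This answers the second question of \cite{yang}. We also show that the error-free readouts of constant-weight pools are in bijection with self-complementary plane partitions (Theorem~\ref{thm:cw}). It follows that order-optimal error-free codes must use unequal weights when $h\to\infty$ and $h=o(n)$.

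As in \cite{chen}, our encoder chooses the whole pool. The setting of \cite{gabrys}, where any $h$ words of one codebook may be pooled, is more demanding, and our constructions do not apply to it.

The proofs rest on the fact that a break produces two fragments, so every bit is measured twice. For strings of a common weight the two measurements repeat each other; this is the symmetry used in \cite{yang}. For unequal weights they place each bit on an edge of a bipartite graph, and the readout gives the sum of the bits at every vertex. Only cycles of this graph cause ambiguity. Cycles can be made rare by spreading out the weights and the running weights of the strings, but spreading costs entropy. The optimal redundancy is the balance between these two losses.

Section~\ref{sec:prelim} gives the model and some tools. Section~\ref{sec:main} states the main theorem, proves the lower bound and constructs the strings used for the upper bound. Section~\ref{sec:alg} completes the construction with an encoder and a decoder. Section~\ref{sec:cw} treats constant weight, and Section~\ref{sec:end} lists open problems.

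\section{Notation and preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is always larger than an absolute constant. The weight $\wt(\bm s)$ of a binary string is its number of ones. The \emph{excess} of a string $\bm s$ of length $l$ is $\wt(\bm s)-l/2$.

\begin{defn}
A \emph{pool} is a tuple $H=(\bm s_1,\dots,\bm s_h)$ of strings in $\{0,1\}^n$. For $l\in[n]$, let $M_l=M_l(H)$ be the multiset of weights of the $h$ prefixes and the $h$ suffixes of length $l$. The \emph{readout} of $H$ is $(M_1,\dots,M_n)$.
\end{defn}

A composition is specified by a length and a weight, so the readout is equivalent to the prefix-suffix compositions of $H$. We use the error model of \cite{chen}, where one error may alter all compositions of one length.

\begin{defn}
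A set $\mathcal C$ of pools is an \emph{$(n,h,t)$ code} if every $H\in\mathcal C$ can be recovered from any multisets $Y_1,\dots,Y_n$ with $Y_l=M_l(H)$ for all but at most $t$ values of $l$. Equivalently, the readouts of any two pools in $\mathcal C$ differ at more than $2t$ lengths. The \emph{redundancy} of $\mathcal C$ is $nh-\log|\mathcal C|$ and its \emph{rate} is $\log|\mathcal C|/(nh)$. The least redundancy of an $(n,h,t)$ code is denoted by $r(n,h,t)$.
\end{defn}

In particular, $2^{nh-r(n,h,0)}$ is the number of distinct readouts. The next observation underlies the greedy algorithm of \cite{yang}.

\begin{prop}\label{prop:sort}
Let $f_1(l)\le\dots\le f_{2h}(l)$ be the elements of $M_l$, and let $f_j(0)=0$. Then $f_j(l)-f_j(l-1)\in\{0,1\}$ for all $j$ and $l$.
\end{prop}
\begin{proof}
Each of the $2h$ weights grows by $0$ or $1$ when the length grows by one, and order statistics are monotone.
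\end{proof}

Let $m=\lfloor n/2\rfloor$ and let $\omega_i$ be the excess of $\bm s_i$. As in \cite{yang}, each string receives two labels. \emph{Half} $2i-1$ consists of the first $m$ bits of $\bm s_i$, and half $2i$ consists of the first $m$ bits of its reversal. These two halves are \emph{partners}. For a half $j$ of $\bm s_i$ and $0\le l\le m$, let $x_j(l)$ be the excess of its first $l$ bits, and put
\[
y_j(l)=\omega_i-x_j(l).
\]
Up to known shifts, $M_l$ is the multiset of the $x_j(l)$ and $M_{n-l}$ is the multiset of the $y_j(l)$.

\begin{defn}
The bipartite multigraph $G_l$ has one edge for each $j\in[2h]$. This edge joins the left vertex $x_j(l)$ to the right vertex $y_j(l)$.
\end{defn}

\begin{prop}\label{prop:peel}
Let $l<m$. Suppose that the labeled graph $G_l$ and the multisets $M_{l+1}$, $M_{n-l-1}$ are known, together with the $(l+1)$-st bits of the halves outside a given spanning forest of $G_l$. Then the $(l+1)$-st bits of all halves can be found in polynomial time.
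\end{prop}
\begin{proof}
The number of edges at a left vertex $z$ whose next bit is $1$ equals
\[
|\{j:x_j(l+1)>z\}|-|\{j:x_j(l)>z\}|;
\]
these are the numbers $c_{l,w}$ of \cite{yang}. The same expression with $y$ in place of $x$ counts the edges at a right vertex whose next bit is $0$. So the sum of the bits at every vertex is known. The edges with unknown bits form a forest, and the sum at a leaf reveals the bit on its edge. Remove that edge and repeat, as in peeling decoders for erasures \cite{luby}.
\end{proof}

Our strings are assembled from blocks of prescribed excess. For $\xi\in\mathbb Z+T/2$ with $|\xi|\le T/2$, let $\cB(T,\xi)$ be the set of strings of length $T$ and excess $\xi$ whose prefix excesses all lie within $\sqrt T$ of the interval between $0$ and $\xi$. For $\xi\ge0$, define $\cB^+(T,\xi)$ in the same way, but with prefix excesses in $[0,2\xi+2\sqrt T]$. Both sets can be ranked and unranked lexicographically in polynomial time by counting lattice paths \cite{cover}.

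\begin{prop}\label{prop:blocks}
We have $\log|\cB(T,\xi)|\ge T-\frac12\log T-4\xi^2/T-1$ and $|\cB^+(T,\xi)|\ge|\cB(T,\xi)|/T$.
\end{prop}
\begin{proof}
By complementation we may take $\xi\ge0$. Let $a$ be the least integer above $2\sqrt T$. By the reflection principle, the fraction of strings of excess $\xi$ having a prefix of excess below $-\sqrt T$ is either zero or
\[
\prod_{i=1}^{a}\frac{T/2-\xi-i+1}{T/2+\xi+i}\le\prod_{i=1}^{a}\Big(1-\frac{2i-1}{T}\Big)\le e^{-4}.
\]
By reversal, the same bound holds for prefixes of excess above $\xi+\sqrt T$. The standard entropy estimate gives $\binom{T}{T/2+\xi}\ge 2^{T-4\xi^2/T}/\sqrt{2T}$, and the first bound follows. For the second, rotate a string of $\cB(T,\xi)$ cyclically so that it starts just after a prefix of least excess. The result lies in $\cB^+(T,\xi)$, and this map is at most $T$-to-one.
\end{proof}

We also use Hoeffding's maximal inequality \cite{hoeffding}: a uniformly random string of length $l$ has a prefix whose excess exceeds $V$ in absolute value with probability at most $2e^{-2V^2/l}$.

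\section{Necessary and sufficient redundancy}\label{sec:main}

Throughout, let
\[
u=h^3/n,\qquad \Lambda=\log n+u^{1/3}(\log n)^{2/3}+u^{1/2},
\]
so that $h\Lambda=h\log n+h^2n^{-1/3}(\log n)^{2/3}+h^{5/2}n^{-1/2}$. We read $t\log(2n/t)$ as zero when $t=0$.

\begin{theorem}\label{thm:main}
There are positive absolute constants $c,C,n_0$ such that, for all $n\ge n_0$, $1\le h\le n$ and $0\le t\le n$,
\[
c\le\frac{r(n,h,t)}{h\Lambda+t\big(h+\log(2n/t)\big)}\le C.
\]
\end{theorem}

\begin{cor}
Let $h\ge1$ and $0\le t\le n$ depend on $n$. There are $(n,h,t)$ codes with rate tending to one as $n\to\infty$ if and only if $h=o(n)$ and $t=o(n)$.
\end{cor}
\begin{proof}
For $h\le n$, divide the bounds of Theorem~\ref{thm:main} by $nh$. For $h>n$, Lemma~\ref{le:basic} below gives $r(n,h,t)\ge\lfloor h/n\rfloor\, r(n,n,0)\ge cnh$.
\end{proof}

\subsection{Necessity}

We call the bits in positions $2k-1,2k$ of a string its $k$-th \emph{digram}. Exchanging these two bits can change only $M_{2k-1}$ and $M_{n-2k+1}$.

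\begin{lemma}\label{le:basic}
The function $r(n,h,0)$ is superadditive in $h$, and $r(n,h,t)$ is nondecreasing in $t$. For $0\le t\le n$,
\[
r(n,h,t)\ge c\big(h\log n+th+t\log(2n/t)\big).
\]
\end{lemma}
\begin{proof}
The readout of a union of two pools is determined by their readouts, which gives superadditivity. Monotonicity in $t$ is clear.

The readout of one string is determined by $M_1,\dots,M_m$ and, for odd $n$, the middle bit. By Proposition~\ref{prop:sort}, the list $M_1,\dots,M_m$ corresponds to two strings of length $m$ such that the prefix weights of the first never exceed those of the second. By the reflection principle there are $\binom{2m+1}{m}$ such pairs. So one string has at most $2^{n+1}/\sqrt n$ readouts (see also \cite{ye}), and $r(n,h,t)\ge h(\frac12\log n-1)$.

This settles $t\le1$. By monotonicity it remains to treat $2\le t\le n/100$. Two pools that agree up to exchanges within the first $t$ digrams cannot both belong to a code. Hence $r(n,h,t)\ge th\log(4/3)$.

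Finally, let $s=\lfloor t/2\rfloor$. In all but an $e^{-cn}$ fraction of pools, $\bm s_1$ has at least $n/8$ digrams equal to $01$ or $10$. From such a pool, $s$ exchanges produce at least $(n/(8s))^s$ pools whose readouts differ from the original at no more than $t$ lengths. These sets are disjoint for distinct members of a code. Thus $2^{-r(n,h,t)}\le e^{-cn}+(8s/n)^s$, which gives $r(n,h,t)\ge ct\log(2n/t)$.
\end{proof}

The other two terms of $h\Lambda$ come from interactions between strings. For $0\le k\le\lfloor n/4\rfloor$, put
\[
p_i(k)=x_{2i-1}(2k),\qquad q_i(k)=\omega_i-p_i(k).
\]
In a uniformly random pool, the $p_i$ are independent \emph{lazy walks}: their steps are $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. String $i$ is \emph{free} at time $k<\lfloor n/4\rfloor$ if $p_i(k+1)=p_i(k)$, that is, if its next digram is $01$ or $10$.

Assign a bit to each string that is free at time $k$. List the sum of these bits over each level set of $i\mapsto p_i(k)$ and over each level set of $i\mapsto q_i(k)$. Let $\theta_k\le1$ be the number of distinct lists divided by the number of assignments. It is a function of the walks and of $\omega=(\omega_1,\dots,\omega_h)$.

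\begin{lemma}\label{le:skeleton}
For every $W>0$,
\[
2^{-r(n,h,0)}\le 4^he^{-hW^2/(5n)}+(n+1)^h\max_{\omega}\E\prod_k\theta_k .
\]
The maximum is over vectors of possible excesses with $|\omega_i|\le W$ for at least $0.9h$ indices. In the expectation, $\omega$ is fixed and the $p_i$ are independent, unconditioned lazy walks.
\end{lemma}
\begin{proof}
Group the pools according to the weights of the first $\lfloor n/4\rfloor$ digrams of each string and the values of all later bits. Within a group, a pool is specified by the first bit of each digram that is $01$ or $10$. Its readout is determined by the lists of sums of these bits. Summing over the groups gives $2^{-r(n,h,0)}\le\E\prod_k\theta_k$ for a uniformly random pool.

By Hoeffding's inequality and a union bound, the probability that more than $h/10$ strings have $|\omega_i|>W$ is at most $4^he^{-hW^2/(5n)}$. Split the rest of the expectation according to the at most $(n+1)^h$ values of $\omega$, and in each term drop the indicator that the pool has these excesses.
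\end{proof}

A lazy walk has displacement $z$ after $k$ steps with probability $\pi_k(z)=4^{-k}\binom{2k}{k+z}$. Standard binomial estimates give
\begin{equation}\label{eq:local}
\pi_k(z)\le (k+1)^{-1/2}\ \text{ always},\qquad \pi_k(z)\ge ck^{-1/2}\ \text{ if $k\ge C$ and $|z|\le100\sqrt k$}.
\end{equation}
Two strings \emph{meet} at time $k$ if both are free and their values of $q_i(k)$ agree. A \emph{round} is an interval of $\sigma^2$ consecutive steps, where $\sigma$ is an integer.

\begin{lemma}\label{le:meet}
There are absolute constants $c_1\in(0,1)$ and $\sigma_0\ge1$ with the following property. If $\sigma\ge\sigma_0$ and $|q_i-q_{i'}|\le50\sigma$ at the start of a round, then with probability at least $c_1$ the strings $i\ne i'$ meet at least $c_1\sigma$ times in that round.
\end{lemma}
\begin{proof}
Over $k$ steps, $q_i-q_{i'}$ moves like a lazy walk over $2k$ steps. Let $Z$ be the number of meetings. The times $k\ge\sigma^2/2$ give $\E Z\ge c\sigma$ by \eqref{eq:local}. Also $\E Z^2\le2\sum_{k\le k'<\sigma^2}(k+1)^{-1/2}(k'-k+1)^{-1/2}\le C\sigma^2$. Apply the Paley--Zygmund inequality.
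\end{proof}

The next proof shows that, near the start of the strings, the long fragments meet more often than the short fragments can resolve.

\begin{lemma}\label{le:large}
If $u\ge(\log n)^4$ and $h\le n$, then $r(n,h,0)\ge chu^{1/2}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:basic} we may assume $h\le n/4$. Put
\[
\sigma=\lceil\sigma_0(n/h)^{1/4}\rceil,\quad B=h/\sigma^2,\quad W=h\sigma,\quad V=\gamma h/\sigma,\quad \gamma=c_1^2/2520 .
\]
Then $B\ge cu^{1/2}\ge c(\log n)^2$, $W^2/n\ge B$ and $1\le V\le W$. Fix $\omega$ as in Lemma~\ref{le:skeleton}. We use the first $R=\lfloor B\rfloor$ rounds, whose total length $L=R\sigma^2$ lies between $h/2$ and $h$. Call string $i$ \emph{tame} if $|\omega_i|\le W$ and $|p_i(k)|\le V$ for all $k\le L$. By Hoeffding's inequality, at least $0.8h$ strings are tame, except with probability $4^he^{-\gamma^2Bh/10}$.

Fix a set $I$ of at least $0.8h$ strings. Suppose that $|q_i|\le2W$ for all $i\in I$ at the start of a round. Sort these values and form disjoint pairs of neighbors. The gaps within the pairs sum to at most $4h\sigma$, so at least $h/5$ pairs have a gap of at most $50\sigma$. Say that such a round \emph{fails} for $I$ if these pairs meet fewer than $c_1^2h\sigma/10$ times in total. Given the past, the pairs move independently. By Lemma~\ref{le:meet} and the Chernoff bound, a round fails with conditional probability at most $e^{-ch}$. So the probability that at least $R/2$ rounds fail for some $I$ is at most $2^{h+R}e^{-chR/2}$.

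Outside these two exceptional events, take $I$ to be the set of tame strings. Let $K_k$ be the number of chosen pairs that meet at time $k$. Then
\[
\sum_{k<L}K_k\ge \frac{c_1^2h\sigma R}{20}=\frac{c_1^2Lh}{20\sigma}.
\]
Let $n_z$ be the number of the $2K_k$ strings in these pairs with $p_i(k)=z$. The list of sums at time $k$ is determined by three items: the bits of the other free strings, the $K_k$ sums within the pairs, and, for each $z$, the sum over the $n_z$ strings. Since $1+n_z\le16e^{n_z/16}$,
\[
\theta_k\le\Big(\frac34\Big)^{K_k}\prod_{|z|\le V}(1+n_z)\le16^{2V+1}\Big(\frac34e^{1/8}\Big)^{K_k}\le e^{9V-K_k/7}.
\]
By the choice of $\gamma$, we get $\prod_k\theta_k\le\exp(-c_1^2Lh/(280\sigma))\le e^{-chB}$. Lemma~\ref{le:skeleton} now gives $2^{-r(n,h,0)}\le (Cn)^he^{-chB}$. The claim follows because $B\ge c(\log n)^2$.
\end{proof}

In the intermediate range the loss comes from cycles of length four, which occur at a logarithmic number of scales. The proof is in Appendix~\ref{app:middle}.

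\begin{lemma}\label{le:middle}
There is an absolute constant $C_0\ge1$ such that $r(n,h,0)\ge chu^{1/3}(\log n)^{2/3}$ whenever $C_0\log n\le u\le(\log n)^4$.
\end{lemma}

Up to a constant factor, $\Lambda$ equals its first term for $u\le C_0\log n$, its second for $C_0\log n\le u\le(\log n)^4$, and its third for larger $u$. So Lemmas~\ref{le:basic}, \ref{le:large} and \ref{le:middle} prove the lower bound of Theorem~\ref{thm:main}.

\subsection{Sufficiency}\label{sec:suff}

We map binary words to pools whose graphs $G_l$ have few cycles on average. At first each half is confined to its own lane of $y$-values, while the lanes drift so that the $x$-values spread out. After that the halves move almost freely.

Let
\[
J=\big\lceil\min\{u^{1/2},(u/\log n)^{2/3}\}\big\rceil,
\]
so that $1\le J\le h$. Let $\delta,\lambda,D$ be the least powers of two with
\[
\delta^2\ge256h/J,\qquad\lambda^4\ge J,\qquad D\ge64h\delta+\lambda\sqrt n .
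\]
Then $\delta\ge16$, $\lambda^2=\Theta(\sqrt J)$ and $D^2/n=O(u/J+\lambda^2)$. The choice of $J$ gives
\begin{equation}\label{eq:budget}
J+\lambda^2\log n+(J/\lambda^2)\log n+D^2/n=O\big(J+\sqrt J\log n+u/J\big)=O(\Lambda).
\end{equation}
Let $\ell_0\ge2$ be an even integer, to be fixed in Section~\ref{sec:alg}. In this subsection we assume
\begin{equation}\label{eq:room}
\Lambda\le c_0n\quad\text{and}\quad\ell_0\le n/16,
\end{equation}
where $c_0$ is a small absolute constant. Then $h\le c_0^{2/3}n$ and $D^2=O(c_0n^2)$. We choose $c_0$ so that $J\delta^2\le n/256$ and $D\le n/1024$.

Put $T_k=4^k\delta^2$, and let $g$ be the largest index with $T_g\le n/64$. Define
\[
D_k=\min\{T_k/4,\,2\lambda\sqrt{T_k}\}\quad(0\le k<g),\qquad D_g=D.
\]
These are powers of two, and $2\sqrt{T_k}\le D_k\le T_k/4$ for all $k\le g$. Finally, let $\varepsilon_j=1$ for odd $j$ and $\varepsilon_j=-1$ for even $j$, let $a_i=(i-1)\bmod J$, and let $\mu_{i,k}=\delta\min\{k-1,a_i\}$.

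In the following layout, each occurrence of $U$ is a new integer read from the input word. String $i$ has weight $\lceil n/2\rceil+30\delta i+U$, where $0\le U<\delta$. Each of its halves $j$ begins with parts 1)--3), and part 4) joins them.
\begin{enumerate}
\item \emph{Header.} It has length $\ell_0$. It starts with $11$ for odd $j$ and with $00$ for even $j$, and continues with digrams $01$ or $10$ that are chosen later. Its excess is $\varepsilon_j$.
\item \emph{Lane blocks} $k=1,\dots,J$, each of length $\delta^2$. Block $k$ ends at $x_j=\mu_{i,k}+\varepsilon_j(3\delta+U)$, where $0\le U<\delta$. The last one ends at length $\ell_1=\ell_0+J\delta^2$.
\item \emph{Outer blocks} $k=0,\dots,g$. Block $k$ has length $T_k$ and excess $\varepsilon_j(D_k+U)$, where $0\le U<D_k$. The last one ends at a length $\ell_2\le n/4$.
\item \emph{Central block.} It has length $n-2\ell_2$, and the excess $\eta_i$ that gives $\bm s_i$ its prescribed weight.
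\end{enumerate}

The excess $\xi$ of a block satisfies $|\xi|\le\Xi$, where $\Xi=4\delta$ for lane blocks, $\Xi=2D_k$ for outer blocks and $\Xi=2D$ for the central block. The last bound holds because $0<\omega_i<31h\delta$ and the fixed parts of the two halves cancel, so that
\[
|\eta_i|\le\omega_i+2\delta a_i+\delta+\textstyle\sum_kD_k\le34h\delta+\lambda\sqrt n+D\le2D .
\]
In each case $\Xi$ is at most half the block length $T$. The block is the element of $\cB(T,\xi)$ whose index is given by the next
\[
\max\{0,\lfloor T-\tfrac12\log T-4\Xi^2/T-1\rfloor\}
\]
bits of the input word. The first lane block is an exception. It is taken from $\cB^+(T,|\xi|)$, it is complemented for even $j$, and $\frac12\log T$ is replaced by $\frac32\log T$ in the length of its index. Proposition~\ref{prop:blocks} shows that these choices are possible.

\begin{claim}\label{cl:length}
The input word has a fixed length $N\ge h(n-2\ell_0-O(\Lambda))$, and it can be recovered from the pool in polynomial time.
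\end{claim}
\begin{proof}
Compare the length of each block with the number of bits in its index and its integer $U$. The loss is $O(\log n)$ for the first lane block and $O(1)$ for each other lane block. It is $O(\lambda^2)$ for each of the at most $\log n$ outer blocks with $k<g$, since $D_k\ge\sqrt{T_k}$. It is $O(\log n+D^2/n)$ for the last outer block and for the central block. Now use \eqref{eq:budget}. The integers $U$ can be read from the excesses, and the indices are obtained by ranking.
\end{proof}

\begin{claim}\label{cl:order}
For every input word and every choice of the headers, the following hold.
\begin{enumerate}
\item[(i)] If $1\le l\le\ell_1$, then $y_1(l)<y_2(l)<\dots<y_{2h}(l)$.
\item[(ii)] If $\ell_1\le l\le\ell_2$, then $x_{2i-1}(l)>x_{2i}(l)$ for all $i$.
\item[(iii)] If $\ell_2\le l\le m$, then no edge of $G_l$ with an odd label shares a vertex with an edge with an even label.
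\end{enumerate}
\end{claim}
\begin{proof}
(i) In the header and the first lane block, $0<\varepsilon_jx_j\le11\delta$; there put $\mu_i=0$. In lane block $k\ge2$, put $\mu_i=\mu_{i,k-1}$; there $x_{2i-1}-\mu_i\in[2\delta,6\delta]$ and $x_{2i}-\mu_i\in[-5\delta,-\delta]$. In all cases $y_{2i-1}<y_{2i}$, and both values lie within $12\delta$ of $30\delta i-\mu_i$. Since $\mu_{i+1}\le\mu_i+\delta$, these centers increase by at least $29\delta$ from $i$ to $i+1$.

(ii) The quantity $\varepsilon_j(x_j-\delta a_i)$ is at least $2\delta$ in outer block $0$. In outer block $k\ge1$ it is at least $3\delta+D_{k-1}-\sqrt{T_k}>0$.

(iii) Every prefix of $\bm s_i$ with length between $\ell_2$ and $n-\ell_2$ has excess at least $D-h\delta-\sqrt n>\omega_i>0$. The complementary suffix therefore has negative excess. Hence $x_j>0>y_j$ for odd $j$, and $x_j<0<y_j$ for even $j$.
\end{proof}

Now let the input word be uniformly random. Apart from the headers, which do not affect $G_l$ for $l\ge\ell_0$, the strings are then independent. The $\omega_i$ are uniform on disjoint sets of $\delta$ values. Write $\Pr_\omega$ for probability conditioned on all the $\omega_i$.

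\begin{lemma}\label{le:cycles}
Fix $l\ge\ell_1$ and $F\subset[2h]$. Suppose that partners in $F$ never have equal $x$-values, that the $x_j=x_j(l)$, $j\in F$, are independent under $\Pr_\omega$, and that for all $\omega$, $z$ and $j\in F$,
\[
\Pr\nolimits_\omega(x_j=z)\le\frac1d,\qquad\sum_{j'\in F}\Pr\nolimits_\omega(x_{j'}=z)\le\frac\delta4,\qquad\sum_{j'\in F}\Pr\nolimits_\omega(y_{j'}=z)\le\frac2\delta .
\]
Then the expected number of cycles of $G_l$ with all edges in $F$ is at most $7hJ/d^2$.
\end{lemma}
\begin{proof}
Put $\alpha=\min\{\delta/4,2h/d\}$ and $\beta=2/\delta$, so that $\alpha\beta\le\frac12$. The sum $x_j+y_j$ identifies the string of edge $j$. Hence there are no parallel edges, and partners are never adjacent. We count cycles $j_1,\dots,j_{2k}$ with $k\ge2$ by exposing their edges in order. Under $\Pr_\omega$, summing over a new edge at a given left vertex contributes a factor of at most $\alpha$. At a given right vertex the factor is at most $\beta$. Of the edges $j_2,\dots,j_{2k-1}$, exactly $k-1$ are entered from each side.

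First consider cycles that contain no two partners, with $j_2$ entered from the left. The expected number of paths $j_1,\dots,j_{2k-1}$ is at most $2h(\alpha\beta)^{k-1}$. The last edge belongs to a new string and has both endpoints prescribed. Only one string can have the required excess. It has that excess with probability $1/\delta$, independently of the other strings, and it has two halves. So the last edge contributes at most $2/(\delta d)$. The total is at most
\[
\sum_{k\ge2}2h(\alpha\beta)^{k-1}\frac{2}{\delta d}\le\frac{8h\alpha\beta}{\delta d}\le\frac{32h^2}{\delta^2d^2}\le\frac{hJ}{d^2}.
\]

Next consider cycles that contain two partners. Take one of them as $j_1$, and choose the direction so that the other, $j_s$, is entered from the left. Then $3\le s\le2k-1$, and $s$ determines the side from which every edge is entered. We work under $\Pr_\omega$. The label $j_s$ is forced, so this edge contributes $1/d$ in place of $\alpha$. At most two labels are possible for the last edge, which contributes at most $2/d$. The total is at most
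\[
\sum_{k\ge2}2h\cdot2k\cdot\beta(\alpha\beta)^{k-2}\frac{2}{d^2}\le\frac{48h\beta}{d^2}\le\frac{6h}{d^2}.\qedhere
\]
\end{proof}

For $\ell_1\le l<m$, choose a spanning forest of $G_l$ greedily in the order of the labels. The $(l+1)$-st bits of the halves outside this forest are called \emph{hints}.

\begin{lemma}\label{le:hints}
There is an absolute constant $C_1$ such that at least half of all input words have at most $C_1h\Lambda$ hints in total.
\end{lemma}
\begin{proof}
The number of hints at length $l$ is at most the number of cycles of $G_l$. We check the hypotheses of Lemma~\ref{le:cycles}.

Let $\ell_1\le l<\ell_2$ and $F=[2h]$. The $x_j(l)$ are independent of each other and of $\omega$, and partners are separated by Claim~\ref{cl:order}(ii). At length $\ell_1$, the value $x_j=\delta a_i+\varepsilon_j(3\delta+U)$ is uniform on $\delta$ integers. Among the halves of one parity, a given $x$-value is possible for at most $\lceil h/J\rceil\le\delta^2/128$ halves. A given $y$-value is possible for at most one, by the proof of Claim~\ref{cl:order}(i). So for each parity the two sums in Lemma~\ref{le:cycles} are at most $\delta/128$ and $1/\delta$. The increment $x_j(l)-x_j(\ell_1)$ is independent of $x_j(\ell_1)$, and its law depends only on the parity of $j$. By convolution, both bounds persist at length $l$. We may take $d=\delta$ in outer block $0$. In outer block $k\ge1$ we may take $d=D_{k-1}$, because the excess of the previous block is an independent uniform summand.

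Let $\ell_2\le l<m$. By Claim~\ref{cl:order}(iii) we may treat the odd labels and the even labels separately, and each class consists of independent edges. Condition on $\omega_i$ and on the index of the central block. The variables $x_{2i-1}(\ell_2)$ and $x_{2i}(\ell_2)$ remain independent, and each takes any value with probability at most $1/D$. For each of the at most $5D$ values of $\eta_i$ the central block is fixed, and the event $x_j(l)=z$ then forces both variables. Hence $\Pr_\omega(x_j(l)=z)\le5/D$, and likewise for $y_j(l)$. Since $5h/D\le1/\delta$, the hypotheses hold with $d=D/5$.

For $k\ge1$ we have $T_k/D_{k-1}^2\le64/T_{k-1}+1/\lambda^2$. So the expected number of hints is at most
\[
7hJ\Big(1+\sum_{k=1}^g\frac{T_k}{D_{k-1}^2}+\frac{25n}{D^2}\Big)=O\Big(hJ+\frac{hJ\log n}{\lambda^2}\Big)=O(h\Lambda).
\]
Markov's inequality completes the proof.
\end{proof}

Input words with at most $C_1h\Lambda$ hints are called \emph{good}. It remains to store the hints and to protect the readout.

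\section{Encoding and reconstruction algorithms}\label{sec:alg}

This section proves the upper bound of Theorem~\ref{thm:main} together with the following result.

\begin{theorem}\label{thm:efficient}
Let $n\ge n_0$, $1\le h\le n$ and $0\le t\le n$. There are an encoder and a decoder that run in time polynomial in $n$ and read a table of $2nh$ binary words of length at most $nh$. For all but a $2^{-nh}$ fraction of tables, they implement an $(n,h,t)$ code of redundancy $O(h\Lambda+t(h+\log n))$, and so succeed for every message and every pattern of at most $t$ errors.
\end{theorem}

\subsection{Encoding}

We keep a syndrome of the readout in a protected part of the strings, as is done for one string in \cite[Construction III.3]{chen}. Let $\bm f(l)$ be the sorted vector of Proposition~\ref{prop:sort}. The \emph{difference word} of a pool is
\[
\big(\bm f(l)-\bm f(l-1)\big)_{\ell_0<l\le n-\ell_0},
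\]
a word over the alphabet $\{0,1\}^{2h}$. It does not depend on the digrams in the headers. The vector $\bm f(\ell_0)$ is fixed, so the difference word determines $M_l$ for $\ell_0\le l\le n-\ell_0$. Any $t$ errors change at most $2t$ of its symbols.

A \emph{sketch} is a function of the difference word that allows $2t$ symbol errors to be corrected. For $t=0$ it is empty. For $1\le t\le n/4$ we use one of two sketches.
\begin{itemize}
\item For Theorem~\ref{thm:main}, greedily color all words so that any two at Hamming distance at most $4t$ have different colors. A color takes $O(t(h+\log(2n/t)))$ bits.
\item For Theorem~\ref{thm:efficient}, use the syndrome of a Reed--Solomon code with $4t$ parity checks over the field of order $2^{2h+\lceil\log n\rceil}$. It takes $O(t(h+\log n))$ bits and can be decoded in polynomial time.
\end{itemize}

The \emph{payload} consists of the hints padded to a fixed length, the sketch, and a table index of $\lceil\log(2nh)\rceil$ bits. Let $\Pi$ be its length. Split it evenly into $2h$ parts and encode each with a binary code that corrects $t$ errors. Asymptotically good codes with polynomial-time algorithms \cite{forney,sipser} achieve this with length $L_0=O(\Pi/h+t)$. Set $\ell_0=2+2L_0$, and write the $j$-th codeword into the header of half $j$, using $01$ for a zero and $10$ for a one.

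Let $\Psi$ be the order of redundancy claimed in the theorem being proved. Then $h\ell_0=O(\Psi)$. If $\Psi$ is at least a small absolute constant times $nh$, a code with a single pool proves the claim. Otherwise \eqref{eq:room} holds and $t\le n/8$, so the construction applies. By Claim~\ref{cl:length}, $N=nh-O(\Psi)$.

For Theorem~\ref{thm:main}, the messages are the good input words, of which there are at least $2^{N-1}$. For Theorem~\ref{thm:efficient}, we cover $\{0,1\}^N$ by random translates of the set of good words, as in \cite{lautemann}. The table consists of independent uniform words $\bm z_1,\dots,\bm z_{2nh}\in\{0,1\}^N$. Given a message $\bm v\in\{0,1\}^N$, the encoder finds the first $i$ for which $\bm v\oplus\bm z_i$ is good. It builds the pool of this word and puts $i$ in the payload. The probability that some message has no such $i$ is at most $2^N2^{-2nh}\le2^{-nh}$.

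\subsection{Reconstruction}

The decoder first replaces any $Y_l$ of the wrong size by an arbitrary multiset of size $2h$. Whenever a computed bit is not in $\{0,1\}$, it is replaced by $0$. The decoder then proceeds as follows.
\begin{enumerate}
\item \emph{Read the headers.} By Claim~\ref{cl:order}(i), sorting a correct $Y_{n-l}$ with $1\le l\le\ell_0$ gives every $y_j(l)$ with its label. The $k$-th code bit of half $j$ is $y_j(2k)-y_j(2k+1)+\frac12$. Different values of $k$ use different lengths, so each header codeword has at most $t$ errors. Decode them to obtain the payload.
\item \emph{Correct the readout.} Form the difference word from $\bm f(\ell_0)$ and the $Y_l$, and correct it with the sketch. This gives $M_l$ for $\ell_0\le l\le n-\ell_0$.
\item \emph{Read the lanes.} Sorting gives $y_j(l)$ for $\ell_0\le l\le\ell_1$. Since $\omega_i=y_j(\ell_0)+\varepsilon_j$ for a half $j$ of $\bm s_i$, this yields the weights, the lane blocks and $G_{\ell_1}$.
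\item \emph{Peel.} For $l=\ell_1,\dots,m-1$, compute the greedy spanning forest of $G_l$, take one hint for each remaining edge, and obtain $G_{l+1}$ from Proposition~\ref{prop:peel}. For odd $n$, the weights give the middle bits.
\item \emph{Output.} Recover the input word by Claim~\ref{cl:length}. If the table is used, add the table word named in the payload.
\end{enumerate}
Every step is correct for every pattern of at most $t$ errors. With the Reed--Solomon sketch, all steps of the encoder and the decoder take polynomial time. This proves Theorems~\ref{thm:main} and \ref{thm:efficient}.

\begin{remark}\label{re:linear}
For bounded $h$ and linear $t$, the bound of Theorem~\ref{thm:efficient} is trivial, but a third sketch covers this case. For each fixed $\gamma>0$ there are binary linear codes of every large length, with rate at least $1-\gamma$, that correct a positive fraction of errors in polynomial time \cite{forney,sipser}. Take the syndrome of each of the $2h$ binary rows of the difference word. If $t/n$ is small enough in terms of $\gamma$, the redundancy is $O(h\Lambda+th+\gamma nh)$. So for every rate below one there is $\tau>0$ such that, for large $n$ and all $h,t\le\tau n$, that rate is achieved in polynomial time, again given the table.
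\end{remark}

\section{Strings of constant weight}\label{sec:cw}

We now return to the setting of \cite{yang}. Let $N_w(n,h)$ be the number of readouts of pools whose strings all have weight $w$. By MacMahon's formula, the number of plane partitions in an $a\times b\times h$ box is
\[
P(a,b,h)=\prod_{i=0}^{h-1}\binom{a+b+2i}{a+i}\Big/\binom{a+b+2i}{i}.
\]
A plane partition $(\pi_{ij})$ in a $w\times v\times2h$ box is \emph{self-complementary} if $\pi_{ij}+\pi_{w+1-i,v+1-j}=2h$ for all $i,j$. Stanley \cite[Eqs.~(3a)--(3c)]{stanley} proved that the number of these is the product in \eqref{eq:sc} below.

\begin{theorem}\label{thm:cw}
For all $n,h\ge1$ and $0\le w\le n$, with $v=n-w$,
\begin{equation}\label{eq:sc}
N_w(n,h)=P(\lfloor w/2\rfloor,\lceil v/2\rceil,h)\,P(\lceil w/2\rceil,\lfloor v/2\rfloor,h).
\end{equation}
For $h\le n$, the least redundancy of an $(n,h,0)$ code in which all strings have the same weight is $h^2\log(n/h)+O(h^2)$.
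\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sort}, a readout is equivalent to a family $f_1\le\dots\le f_{2h}$ of lattice paths from $(0,0)$ to $(n,w)$. Since $M_{n-l}=w-M_l$, these paths satisfy
\begin{equation}\label{eq:sym}
f_j(l)+f_{2h+1-j}(n-l)=w .
\end{equation}
Conversely, every nested family satisfying \eqref{eq:sym} is a readout. Indeed, the upper $h$ paths define $h$ strings whose reversals give the lower $h$ paths; this is the pool found by the greedy algorithm of \cite{yang}.

Each path bounds a Young diagram in a $w\times v$ rectangle. Stacking the $2h$ nested diagrams is a bijection onto the plane partitions in a $w\times v\times2h$ box. Condition \eqref{eq:sym} says that layers $j$ and $2h+1-j$ are complementary after a half turn, which is self-complementarity. Stanley's formula gives \eqref{eq:sc}.

In the two factors of \eqref{eq:sc}, the sums $s=a+b$ lie within $\frac12$ of $n/2$ and add up to $n$. For $i<h\le n$,
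\[
\log\binom{s+2i}{a+i}\le s+2i-\tfrac12\log n+O(1),
\]
with equality up to $O(1)$ when $w=\lfloor n/2\rfloor$. Also $\log\binom{s+2i}{i}=i\log(n/i)+O(i)$ for $i\ge1$. Summing over $i$ and over both factors gives
\[
nh-\max_w\log N_w(n,h)=h\log n+h(h-1)\log(n/h)+O(h^2)=h^2\log(n/h)+O(h^2).\qedhere
\]
\end{proof}

If $h\to\infty$ and $h=o(n)$, this exceeds $h\Lambda$ by an unbounded factor. For $h=\lfloor\sqrt n\rfloor$, for example, a common weight forces redundancy of order $n\log n$, while the optimum has order $n^{3/4}$.

\section{Concluding remarks}\label{sec:end}

We have determined the order of the optimal redundancy for a jointly encoded pool of $h\le n$ strings read from prefix-suffix compositions, with any number of corrupted lengths. Up to $o(n)$ strings can share one run without loss of rate, and unequal weights are needed to reach the optimal error-free redundancy when $h\to\infty$ in this range.

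Several questions remain. We do not know the leading constants, or the optimal rate when $h/n$ tends to a positive limit. It would be useful to construct the table in Theorem~\ref{thm:efficient} deterministically, and to reach the term $t\log(2n/t)$ with a polynomial-time decoder when $h=o(\log n)$. Finally, our model, like those of \cite{gabrys,yang,chen}, assumes that multiplicities are observed. How much can be stored when only the set of compositions is available?

\appendices
\section{Proof of Lemma~\ref{le:middle}}\label{app:middle}

The constants $c,C$ below do not depend on $C_0$. Put
\[
\kappa=\lceil(u/\log n)^{1/3}\rceil,\qquad W=\sqrt{\kappa n\log n}.
\]
Then $C_0^{1/3}\le\kappa\le2\log n$, $h\ge n^{1/3}$ and $h^3/W^2\ge\kappa^2/8$. We must show that $r(n,h,0)\ge c\kappa h\log n$. Fix $\omega$ as in Lemma~\ref{le:skeleton}.

A \emph{switch} at time $k$ is a set of strings, all free at time $k$, of one of two kinds. It is either two strings with equal $p$-values and equal $q$-values, or four strings $a,b,a',b'$ with
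\[
p_a=p_{a'},\qquad p_b=p_{b'},\qquad q_a=q_b,\qquad q_{a'}=q_{b'} .
\]
In the first case the bits $(1,0)$ and $(0,1)$ give the same sums. In the second case so do $(1,0,0,1)$ and $(0,1,1,0)$. Hence $s$ disjoint switches at time $k$ imply $\theta_k\le(15/16)^s$.

A \emph{scale} is a power of two $T$ with $n^{3/4}\le T\le n/10$. The number $S$ of scales is at least $\frac15\log n$. For a scale $T$, put $V=\sqrt{\kappa T}$ and $\sigma=\lfloor\sqrt{T/\kappa}\rfloor$, and fix $\kappa$ disjoint rounds of $\sigma^2$ steps between times $T$ and $2T$. Such a round is \emph{active} if at its start at least $h/2$ strings satisfy $|\omega_i|\le W$ and $|p_i|\le V$. Let $\nu$ be the largest number of switches in the round that involve pairwise disjoint sets of strings.

\begin{claim}\label{cl:round}
Given the past, an active round has $\nu\ge ch$ with probability at least $1-e^{-ch}$.
\end{claim}
\begin{proof}
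The $h$ walks are independent, and changing one of them changes $\nu$ by at most one. The bounded differences inequality \cite{mcdiarmid} gives $\Pr(\nu\le\E\nu-s)\le e^{-2s^2/h}$. So it suffices to show $\E\nu\ge ch$. We use only the strings that make the round active. Until Step 3, the values $p_i,q_i$ are taken at the start of the round.

Call two strings \emph{twins} if they have the same excess and their $p$-values differ by at most $\sigma$. A meeting of twins is a switch. So if there are at least $h/8$ disjoint pairs of twins, Lemma~\ref{le:meet} gives $\E\nu\ge ch$. Otherwise, deleting a maximal family of disjoint pairs of twins leaves a set $I$ of at least $h/4$ strings with no twins. Partition the line into \emph{cells} $[z\sigma,(z+1)\sigma)$, $z\in\mathbb Z$. Then
\begin{equation}\label{eq:unique}
\text{a string $i\in I$ is determined by $\omega_i$ and the cell of $q_i$.}
\end{equation}

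\emph{Step 1: counting quadruples.} A \emph{couple} is an ordered pair $(a,b)$ of distinct strings with $q_a,q_b$ in the same cell. Its \emph{type} consists of $\omega_a-\omega_b$ and the cell of $p_a$. A quadruple $(a,b,a',b')$ of distinct strings is \emph{aligned} if $(a,b)$ and $(a',b')$ are couples of the same type. We show that every $I'\subset I$ with $|I'|\ge h/8$ contains at least $ch\sigma$ aligned quadruples.

The $q$-values occupy at most $6W/\sigma$ cells, and $h\sigma/W\to\infty$. By Cauchy--Schwarz, the number $X$ of couples in $I'$ is at least $ch^2\sigma/W$. Every couple has $|\omega_a-\omega_b|\le3V$, so there are at most $CV^2/\sigma$ types. Hence there are at least $cX^2\sigma/V^2$ ordered pairs of couples of the same type. By \eqref{eq:unique}, at most $4X$ of these pairs repeat a string. They are negligible, since $X\sigma/V^2\ge ch^2/(W\kappa^2)\to\infty$. So the number of aligned quadruples is at least
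\[
\frac{ch^4\sigma^3}{W^2V^2}=ch\sigma\cdot\frac{h^3}{W^2}\cdot\frac{\sigma^2}{V^2}\ge ch\sigma .
\]

\emph{Step 2: a family with small overlaps.} Let $\cQ$ be a maximal family of aligned quadruples in $I$ such that each string lies in at most $\sigma$ members, and any two members share at most two strings. We show that $|\cQ|\ge ch\sigma$. This is clear if at least $h/8$ strings lie in exactly $\sigma$ members. Otherwise apply Step 1 to the set $I'$ of the remaining strings. By maximality, every aligned quadruple in $I'$ shares at least three strings with a member of $\cQ$. By \eqref{eq:unique}, three strings and their positions in an aligned quadruple determine the fourth. So each member accounts for at most $96$ quadruples, and again $|\cQ|\ge ch\sigma$.

\emph{Step 3: counting switches.} Measure time from the start of the round. For $Q=(a,b,a',b')\in\cQ$, put $\Delta=\omega_a-\omega_b=\omega_{a'}-\omega_{b'}$. For $\sigma^2/2\le k<\sigma^2$, let $A(Q,k)$ be the event that the four strings are free at time $k$ and
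\[
p_a(k)=p_{a'}(k)=p_b(k)+\Delta=p_{b'}(k)+\Delta .
\]
On this event $Q$ is a switch. The four shifted walks start within $2\sigma$ of $p_a(0)$. Summing \eqref{eq:local} over the common positions within $\sigma$ of $p_a(0)$ gives $\Pr(A(Q,k))\ge c\sigma^{-3}$. So the expected number $\zeta$ of events that occur is at least $c|\cQ|/\sigma\ge ch$.

Two distinct events \emph{conflict} if their quadruples intersect. Condition on $A(Q,k)$ and consider the conflicting events $A(Q',k')$ with $k'\ge k$. At most $4\sigma$ members $Q'$ intersect $Q$. The walks outside $Q$ are unaffected by the conditioning, and those in $Q$ are unaffected after time $k+1$. By \eqref{eq:local}, the conditional probability of $A(Q',k')$ is at most
\[
\begin{array}{ll}
C\sigma^{-3} & \text{if $Q'$ shares one string with $Q$},\\[2pt]
C\sigma^{-2}(k'-k+1)^{-1/2} & \text{if $Q'$ shares two strings with $Q$},\\[2pt]
(k'-k)^{-3/2} & \text{if $Q'=Q$}.
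\end{array}
\]
In each case the sum over $Q'$ and $k'$ is $O(1)$. So the expected number of conflicting pairs of events that both occur is at most $C_2\zeta$, for an absolute constant $C_2\ge1$. Keep each event independently with probability $1/(2C_2)$, and then delete one event from each remaining conflicting pair. This leaves disjoint switches, and shows that $\E\nu\ge\zeta/(4C_2)\ge ch$.
\end{proof}

Next we show that many rounds are active. For one lazy walk $p$ and $1\le2^a\le n/4$, let $Z_a=2^{-a/2}\max_{k\le2^a}|p(k)|$. Let $X_0=|p(1)|$, and for $b\ge1$ let
\[
X_b=2^{-b/2}\max_{2^{b-1}\le k\le2^b}|p(k)-p(2^{b-1})| .
\]
The $X_b$ are independent. Hoeffding's inequality gives $\Pr(X_b>z)\le2e^{-z^2}$, so $\E e^{X_b^2/2}\le3$. Since $Z_a\le\sum_{b\le a}2^{-(a-b)/2}X_b$, Young's convolution inequality gives $\sum_aZ_a^2\le12\sum_bX_b^2$. Therefore
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac1{24}\sum_aZ_a^2\Big)\le3^{\log n}\le n^2 .
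\end{equation}

Suppose that a round of scale $T$ is not active. Since at least $0.9h$ strings have $|\omega_i|\le W$, more than $h/10$ strings must have $Z_a^2>\kappa/2$, where $2^a=2T$. If this happens at half of the scales, then the sum of $Z_a^2$ over all strings and all $a$ is at least $\kappa h(\log n)/200$. By \eqref{eq:mgf} and Markov's inequality, this has probability at most $n^{2h}e^{-c\kappa h\log n}$. Otherwise at least $S\kappa/2$ of the $S\kappa$ rounds are active.

By Claim~\ref{cl:round}, the probability that at least $S\kappa/4$ rounds are active and have $\nu<ch$ is at most $2^{S\kappa}e^{-chS\kappa/4}$. Outside these two events, at least $S\kappa/4$ rounds have $\nu\ge ch$. The rounds are disjoint in time, so $\prod_k\theta_k\le(15/16)^{chS\kappa/4}$. Since $W^2/n=\kappa\log n$, Lemma~\ref{le:skeleton} gives
\[
2^{-r(n,h,0)}\le n^{Ch}e^{-c\kappa h\log n}.
\]
We have $\kappa\ge C_0^{1/3}$, so for a large enough $C_0$ this yields $r(n,h,0)\ge c\kappa h\log n$, as required. \qed

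\end{document}
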